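# A Short Proof of the Matching Bounds for Gaussian Classification Under $\ell_0$ Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\ell_0$ adversary may overwrite a limited number of the coordinates that a classifier sees. For the binary Gaussian mixture model with diagonal covariance, Delgosha, Hassani and Pedarsani determined the optimal robust classification error up to logarithmic factors in the adversary's budget. We give a short, self-contained proof of their theorem, with smaller constants. It rests on two facts: clipping turns an $\ell_1$-Lipschitz function into an $\ell_0$-Lipschitz one, and Gaussian averaging does the reverse. The first fact gives the upper bound without any sorting. The second gives the lower bound without constructing an attack or a coupling. Neither fact needs independent coordinates, so the same proof gives matching bounds for every well-conditioned correlation matrix.

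## 1 Introduction

A classifier that is accurate on clean data can fail when a few input coordinates are overwritten. Such sparse attacks are modeled by an adversary who moves the input within an $\ell_0$ ball. This ball is unbounded and non-convex, so the theory of Gaussian classification under norm-bounded attacks [BCM19] does not apply to it directly.

Delgosha, Hassani and Pedarsani [DHP21] found the trade-off between budget and error for Gaussian mixtures with diagonal covariance. Their main result [DHP21, Theorem 4] says roughly that a budget $k$ costs the classifier its strongest coordinates, up to a total $\ell_1$ signal of $k$, and nothing more. Their upper bound analyzes a classifier called FilTrun, and tracks which terms enter and leave a trimmed sum under attack. Their lower bound builds a randomized attack, computes the law of its output, controls the event that it exceeds the budget, and analyzes the likelihood ratio test on the attacked data.

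Later papers by the same authors contain tools that shorten both halves. The exact range of a trimmed sum over an $\ell_0$ ball is found in [DHP24], and an attack on i.i.d. coordinates is built from a maximal coupling in [DHP22]. Combining these gives the shortest earlier route that we know. It still needs a lemma on order statistics, a randomized attack, and a separate treatment of the event that the attack is too expensive. *Are these steps needed to determine the optimal error? And why does an $\ell_1$ norm govern an $\ell_0$ problem?*

We answer both questions by comparing the two distances directly. Clipping to a box bounds $\ell_1$ distance by a multiple of $\ell_0$ distance, which makes a linear classifier robust. In the other direction, every classifier has an $\ell_0$-Lipschitz loss lying between its standard and robust losses, and the expectation of that loss is $\ell_1$-Lipschitz in the Gaussian mean.

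**Summary of Contributions.**

- We obtain the upper bound from a clipped linear classifier, using only a union bound (Theorem 1). A brief supplement shows that FilTrun obeys the same bound.
- We obtain the lower bound by differentiating one Gaussian integral (Lemma 1 and Theorem 2). No attack is constructed, so there is no attacked distribution and no budget overflow to analyze.
- We deduce the main theorem of [DHP21] in every dimension $d\ge2$, with better constants, together with its asymptotic form (Theorem 3 and Corollary 1). Appendices A–C contain the entire proof of Theorem 3.
- The same two bounds match for non-diagonal covariances, provided the inverse correlation matrix has diagonal entries $d^{o(1)}$ (Theorem 4). In this range they close the gap left open in [DHP21, Section 4].

## 2 Problem Formulation

Let $d\ge 2$, let $\mu\in\mathbb R^d$, and let $\Sigma$ be positive definite. The label $y$ is uniform on $\{\pm1\}$, the noise $z\sim\mathcal N(0,\Sigma)$ is independent of $y$, and the input is
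$$x=y(\mu+z).$$
Thus $x\sim\mathcal N(y\mu,\Sigma)$ given $y$. For a real budget $k\ge0$, put $\mathcal B_0(x,k)=\{x':\|x-x'\|_0\le k\}$, where $\|\cdot\|_0$ counts nonzero entries. The robust error of a Borel classifier $\mathcal C:\mathbb R^d\to\{\pm1\}$ and the optimal robust error are
$$\mathcal L(\mathcal C,k)=\mathbb E\Big[\max_{x'\in\mathcal B_0(x,k)}\mathbf 1[\mathcal C(x')\ne y]\Big],\qquad \mathcal L^*(k)=\inf_{\mathcal C}\mathcal L(\mathcal C,k).$$
For each $y$, the maximum is the indicator of a projection of a Borel set, so it is Lebesgue measurable.

As in [DHP21], we set $\nu=\Sigma^{-1/2}\mu$ and assume $\|\nu\|_2=1$. Rescaling individual coordinates preserves both $\ell_0$ distances and $\|\nu\|_2$. We therefore choose units in which
$$\Sigma_{ii}=1\quad\text{for all } i. \tag{1}$$
Then $|\mu_i|=|\langle\Sigma^{1/2}e_i,\nu\rangle|\le1$ by Cauchy–Schwarz. Define
$$t=\sqrt{2\log d}>1,\qquad \kappa=\max_i\sqrt{(\Sigma^{-1})_{ii}}.$$
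In the diagonal regime, which is the setting of the main theorem, we simply have $\Sigma=I$, $\mu=\nu$ and $\kappa=1$.

We use two textbook facts about the standard normal tail $\bar\Phi$. The first is $\bar\Phi(u)\le e^{-u^2/2}/(u\sqrt{2\pi})$ for $u>0$. The second is the Bayes bound without an adversary: for every classifier $\mathcal C$ and every $\theta\in\mathbb R^d$,
$$\mathbb P\big(\mathcal C(y(\theta+z))\ne y\big)\ge\bar\Phi\big(\|\Sigma^{-1/2}\theta\|_2\big). \tag{2}$$

**Further Related Work.** Our tools are known ones, and the contribution is the short route that they give together. Clipping the terms of a likelihood ratio statistic goes back to Huber [Hub65]; see [VPJ26] for its use against adaptive contamination. The penalized loss (6) below is the usual Lipschitz envelope, used as a surrogate for adversarial loss in [SND18]. Differentiating a Gaussian average to obtain a Lipschitz bound is familiar from randomized smoothing [SYL+19]. Lemma 1 is the test-function counterpart, under Kantorovich duality, of coordinate-by-coordinate couplings of Gaussians such as [DDK+25, Lemma 2.2]; see also [LPRT20]. The convex program of Section 3.4 and the associated choice of weights are from [BCM19]. From [DHP21] we keep the union bound on the noise, the idea of discarding the strongest coordinates, and the computation that compares the two bounds.

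**Notation.** Logarithms are natural unless a base is shown. We write $[i:j]=\{i,\dots,j\}$ and $[d]=[1:d]$. Restrictions of a vector and a matrix to an index set $F$ are written $x_F$ and $\Sigma_F$. Empty sums are zero, and $\operatorname{sgn}(0)$ may be either label.

## 3 Main Results

Sections 3.1 and 3.2 give an upper and a lower bound, each containing a free vector. Section 3.3 chooses these vectors in the diagonal regime, and Section 3.4 chooses them for correlated noise.

### 3.1 Upper Bound on the Optimal Robust Error: Clipping

#### 3.1.1 The Classifier

Let $\operatorname{clip}(x)$ be obtained by moving each coordinate of $x$ to the nearest point of $[-2t,2t]$. This interval has length $4t$, so
$$\|\operatorname{clip}(x)-\operatorname{clip}(x')\|_1\le 4t\,\|x-x'\|_0. \tag{3}$$
For a weight vector $w\in\mathbb R^d$, define
$$\mathcal C_w(x')=\operatorname{sgn}\langle w,\operatorname{clip}(x')\rangle .$$

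This is the only classifier we need in order to bound $\mathcal L^*$. To recover the algorithmic claim of [DHP21] as well, we recall their *truncated classifier*. Given a set $F$ containing the support of $w$, it sorts the products $w_ix_i'$ for $i\in F$, deletes the $\lfloor k\rfloor$ largest and the $\lfloor k\rfloor$ smallest, and returns the sign of the remaining sum. FilTrun is the case $w_F=\Sigma_F^{-1}\mu_F$.

#### 3.1.2 Bound on the Robust Error

The following result is proved in Appendix A.

**Theorem 1.** *For every $w\neq0$ and $k\ge0$,*
$$\mathcal L(\mathcal C_w,k)\le\frac1t+\bar\Phi\left(\frac{\langle w,\mu\rangle-4kt\|w\|_\infty}{\|\Sigma^{1/2}w\|_2}\right). \tag{4}$$
*The truncated classifier with weights $w$ satisfies the same bound.*

The reason is that clipping rarely changes a clean input, while (3) limits the adversary's effect on the score to $4kt\|w\|_\infty$.

**Remark 1.** For the FilTrun weights, $\langle w,\mu\rangle=\|\Sigma^{1/2}w\|_2^2=\|\nu(F)\|_2^2$, where $\nu(F)=\Sigma_F^{-1/2}\mu_F$. The rescaling (1) leaves the products $w_ix_i$ unchanged. In the original units, with $\widetilde\Sigma$ the diagonal part of $\Sigma$, the factor $\|w\|_\infty$ in (4) reads
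$$\|\widetilde\Sigma_F^{1/2}\Sigma_F^{-1}\mu_F\|_\infty\le\|\widetilde\Sigma_F^{1/2}\Sigma_F^{-1/2}\|_{\infty\to\infty}\,\|\nu(F)\|_\infty .$$
Hence (4) gives [DHP21, Theorem 1], with $4$ in place of $16$.

**Example 1.** Take $\Sigma=I$ and $w=\mu=d^{-1/2}(1,\dots,1)$. The bound is $1/t+\bar\Phi(1-4kt/\sqrt d)$. It tends to the standard error $\bar\Phi(1)$ when $k=o(\sqrt{d/\log d})$.

### 3.2 Lower Bound on the Optimal Robust Error: Moving the Mean

Gaussian averaging provides a comparison in the direction opposite to (3).

**Lemma 1.** *Let $f:\mathbb R^d\to\mathbb R$ be bounded and measurable, and suppose that changing one coordinate changes $f$ by at most $b$. Then for every $\theta\in\mathbb R^d$,*
$$|\mathbb E f(\mu+z)-\mathbb E f(\theta+z)|\le\frac{\kappa b}{2}\,\|\mu-\theta\|_1. \tag{5}$$

We apply the lemma to the loss against an adversary who has no budget but pays $1/k$ for each altered coordinate:
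$$f_y(x)=\max_{x'\in\mathbb R^d}\Big(\mathbf 1[\mathcal C(x')\ne y]-\frac{\|x-x'\|_0}{k}\Big). \tag{6}$$
This function lies between the standard loss and the robust loss. Lemma 1 therefore compares the robust error at mean $\mu$ with the standard error at any other mean $\theta$. Appendix B proves the lemma and the resulting bound.

**Theorem 2.** *For every $\theta\in\mathbb R^d$ and $k>0$,*
$$\mathcal L^*(k)\ge\bar\Phi\big(\|\Sigma^{-1/2}\theta\|_2\big)-\frac{\kappa\,\|\mu-\theta\|_1}{2k}. \tag{7}$$

**Example 2.** In Example 1, the choice $\theta=0$ gives $\mathcal L^*(k)\ge\frac12-\frac{\sqrt d}{2k}$. So random guessing is asymptotically optimal as soon as $k/\sqrt d\to\infty$.

**Remark 2.** Let $\zeta$ be the least eigenvalue of $\Sigma$ in the units (1), so that $\kappa\le\zeta^{-1/2}$. Let $\theta$ be $\mu$ with the coordinates in a set $A$ replaced by zero. Then (7), or (2) if $\mu_A=0$, gives
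$$\mathcal L^*\big(\zeta^{-1/2}\|\mu_A\|_1\log d\big)\ge\bar\Phi\big(\zeta^{-1/2}\|\mu_{A^c}\|_2\big)-\frac1{2\log d}.$$
For $\Sigma=I$ this implies [DHP21, Theorem 2]. For general $\Sigma$ it implies the bound that the proof of [DHP21, Theorem 3] yields. The April 2021 statement of that theorem omits the factor $\zeta^{-1/2}$ inside $\bar\Phi$, but the factor is needed. To see this, let $\Sigma$ equal $I$ except for $\Sigma_{12}=\Sigma_{21}=3/4$, and take $\mu=(e_1-e_2)/\sqrt8$ and $A=\emptyset$. Without the factor the bound would read $\bar\Phi(1)\ge\bar\Phi(1/2)-1/\log d$, which fails for large $d$. Their main theorem is unaffected.

### 3.3 Optimality in the Diagonal Regime

#### 3.3.1 Matching the Bounds

Let $\Sigma$ be diagonal, and order the coordinates so that $|\nu_1|\ge\dots\ge|\nu_d|$. For $c\in[0,1]$, put
$$\lambda_c=\min\{\lambda\in[d]:\|\nu_{[1:\lambda]}\|_2\ge c\},\qquad K_c=\|\nu_{[1:\lambda_c]}\|_1 .$$
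We can now state the main theorem, which is proved in Appendix C.

**Theorem 3** (cf. [DHP21, Theorem 4]).

1. *For $0\le c<1$,*
$$\mathcal L^*\Big(\frac{K_c}{\log d}\Big)\le\frac1{\sqrt{2\log d}}+\bar\Phi\left(\sqrt{1-c^2}-\frac{4\sqrt2}{\sqrt{1-c^2}\sqrt{\log d}}\right).$$
*This bound is achieved by a clipped linear classifier, and also by FilTrun with $F=[\lambda_c:d]$.*

2. *For $0<c\le1$,*
$$\mathcal L^*(K_c\log d)\ge\bar\Phi\big(\sqrt{1-c^2}\big)-\frac1{2\log d}.$$

**Remark 3.** The original statement has $16\sqrt2$ in the first part and $1/\log d$ in the second, so Theorem 3 implies it.

#### 3.3.2 Asymptotic Analysis

Consider one diagonal model in each dimension $d$, with associated quantities $\mathcal L_d^*$ and $K_c^{(d)}$. Suppose that $\Psi(c)=\lim_d\log_dK_c^{(d)}$ exists for all $c\in(0,1]$. This function is nondecreasing, and we set $\Psi(0)=\lim_{c\downarrow0}\Psi(c)$. Appendix D derives the following consequence.

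**Corollary 1** ([DHP21, Theorem 5]). *Let $c\in[0,1]$ and let $(k_d)$ be a sequence of budgets.*

1. *If $\limsup\log_dk_d<\Psi(c)$, then $\limsup\mathcal L_d^*(k_d)\le\bar\Phi(\sqrt{1-c^2})$.*
2. *If $\liminf\log_dk_d>\Psi(c)$, then $\liminf\mathcal L_d^*(k_d)\ge\bar\Phi(\sqrt{1-c^2})$.*

### 3.4 Optimality for Correlated Noise

For general $\Sigma$ in the units (1) and for $r\ge0$, let
$$m(r)=\min\{\|\Sigma^{-1/2}\theta\|_2:\|\mu-\theta\|_1\le r\}.$$
Optimizing the free vectors in Theorems 1 and 2 leads to this same function on both sides, as shown in Appendix E.

**Theorem 4.** *For every $k>0$,*
$$\bar\Phi\Big(m\Big(\frac{k}{\kappa\log d}\Big)\Big)-\frac1{2\log d}\;\le\;\mathcal L^*(k)\;\le\;\bar\Phi\Big(m\big(4k\sqrt{2\log d}\big)\Big)+\frac1{\sqrt{2\log d}}.$$

**Remark 4.** The two radii differ by the factor $4\sqrt2\,\kappa(\log d)^{3/2}$. When $\kappa=d^{o(1)}$, the bounds therefore match at the level of the exponent $\log_dk$, as in Corollary 1. This covers all correlation matrices whose least eigenvalue is bounded away from zero. By [BCM19, Theorems 1 and 2], $\bar\Phi(m(r))$ is the optimal error against an $\ell_1$ adversary of radius $r$. Our proofs do not use this fact, but it explains the result: in this range, $\ell_0$ and $\ell_1$ adversaries are equally strong up to a factor $d^{o(1)}$ in their budgets.

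## 4 Conclusion

The matching bounds of [DHP21] follow from two comparisons between the $\ell_0$ and $\ell_1$ distances. One is the clipping inequality (3), applied to a linear score. The other is the averaging inequality (5), applied to a penalized loss.

The lower bound weakens when a noise coordinate is nearly determined by the others, since $1/\kappa$ is the smallest conditional standard deviation of one coordinate given the rest. We do not determine the optimal error when $\kappa$ grows polynomially in $d$.

## Appendix A. Proof of the Upper Bound (Theorem 1)

By the union bound, $\mathbb P(\|z\|_\infty>t)\le2d\,\bar\Phi(t)\le1/t$. Outside this event we have $\|x\|_\infty\le1+t\le2t$, so $\operatorname{clip}(x)=x$. Then (3) gives, for all $x'\in\mathcal B_0(x,k)$,
$$y\langle w,\operatorname{clip}(x')\rangle\ge y\langle w,x\rangle-4kt\|w\|_\infty . \tag{8}$$
An error is possible only if the right side is at most zero. Since $y\langle w,x\rangle\sim\mathcal N\big(\langle w,\mu\rangle,\|\Sigma^{1/2}w\|_2^2\big)$, this proves (4). $\square$

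*Supplement for the truncated classifier.* It suffices to check (8) for the truncated score when $\|x\|_\infty\le2t$. The first inequality below is one half of [DHP24, Lemma 2], which we reprove.

Let $n=|F|$ and $j=\lfloor k\rfloor$. Sort the numbers $yw_ix_i$, $i\in F$, as $s_1\ge\dots\ge s_n$, and define $s_1'\ge\dots\ge s_n'$ in the same way from $x'$. For $i\le n-j$, at least $i$ of the $i+j$ largest clean terms are unaltered, so $s_i'\ge s_{i+j}$. Hence $y$ times the truncated score equals
$$\sum_{i=j+1}^{n-j}s_i'\;\ge\sum_{i=2j+1}^{n}s_i\;\ge\; y\langle w,x\rangle-4kt\|w\|_\infty .$$
The last step holds because at most $2k$ terms are omitted, each of size at most $2t\|w\|_\infty$. This includes the case $2j\ge n$, where both sums are empty. $\square$

## Appendix B. Proof of the Lower Bound (Lemma 1 and Theorem 2)

*Proof of Lemma 1.* Let $g(\theta)=\mathbb Ef(\theta+z)$. Since $f$ is bounded, we may differentiate the Gaussian density under the integral to get
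$$\partial_ig(\theta)=\mathbb E[\xi_i\,f(\theta+z)],\qquad \xi=\Sigma^{-1}z .$$
The centered Gaussian variable $\xi_i$ has variance $(\Sigma^{-1})_{ii}\le\kappa^2$. It is independent of $(z_j)_{j\ne i}$, because $\mathbb E[\xi z^{\mathsf T}]=I$. (In the diagonal regime, $\xi_i=z_i$.)

Given $(z_j)_{j\neq i}$, the values of $f(\theta+z)$ lie in an interval of length $b$. Subtracting its midpoint from $f$ does not change the conditional expectation of $\xi_if(\theta+z)$. Therefore
$$|\partial_ig(\theta)|\le\frac b2\,\mathbb E|\xi_i|\le\frac{\kappa b}2 .$$
Integrating along the segment from $\theta$ to $\mu$ gives (5). $\square$

*Proof of Theorem 2.* Fix a classifier $\mathcal C$ and define $f_y$ by (6). It is measurable, being the maximum over $j\in[0:d]$ of the robust loss at budget $j$ minus $j/k$. We have
$$\mathbf 1[\mathcal C(x)\ne y]\;\le\; f_y(x)\;\le\max_{x'\in\mathcal B_0(x,k)}\mathbf 1[\mathcal C(x')\ne y].$$
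The left inequality comes from $x'=x$. The right one holds because points outside the ball contribute negative values to (6).

By the triangle inequality for $\|\cdot\|_0$, changing one coordinate changes $f_y$ by at most $1/k$. Apply Lemma 1 to $v\mapsto f_y(yv)$ for each $y\in\{\pm1\}$, and average over $y$:
$$\begin{aligned}
\mathcal L(\mathcal C,k)\ge\mathbb E f_y\big(y(\mu+z)\big)
&\ge\mathbb E f_y\big(y(\theta+z)\big)-\frac{\kappa\|\mu-\theta\|_1}{2k}\\
&\ge\mathbb P\big(\mathcal C(y(\theta+z))\ne y\big)-\frac{\kappa\|\mu-\theta\|_1}{2k}.
\end{aligned}$$
The Bayes bound (2) now gives (7). $\square$

## Appendix C. Proof of Theorem 3

Here $\Sigma=I$, $\mu=\nu$ and $\kappa=1$. Write $\lambda=\lambda_c$.

*Part 1.* Let $w$ be $\nu$ with its first $\lambda-1$ coordinates replaced by zero. These are the FilTrun weights for $F=[\lambda:d]$. By minimality of $\lambda$, we have $a:=\|w\|_2\ge\sqrt{1-c^2}>0$. Moreover $\langle w,\nu\rangle=a^2$, and
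$$K_c\|w\|_\infty=\sum_{i\le\lambda}|\nu_i||\nu_\lambda|\le\sum_{i\le\lambda}\nu_i^2\le1 .$$
For $k=K_c/\log d$, the argument of $\bar\Phi$ in (4) is thus at least $a-4\sqrt2/(a\sqrt{\log d})$. This expression increases with $a$ and $\bar\Phi$ is decreasing, so we may replace $a$ by $\sqrt{1-c^2}$.

*Part 2.* Let $\theta$ be $\nu$ with its first $\lambda$ coordinates replaced by zero. Then $\|\theta\|_2\le\sqrt{1-c^2}$ and $\|\nu-\theta\|_1=K_c>0$. Apply (7) with $k=K_c\log d$. $\square$

## Appendix D. Proof of Corollary 1

Let $c>0$. Since $\log d=d^{o(1)}$, the hypothesis of part 1 gives $k_d\le K_c^{(d)}/\log d$ for large $d$, and that of part 2 gives $k_d\ge K_c^{(d)}\log d$ for large $d$. The optimal error is nondecreasing in the budget. So Theorem 3 proves part 1 for $0<c<1$ and part 2 for $0<c\le1$.

Part 1 holds at $c=1$ because a constant classifier has error $1/2$. At $c=0$, its hypothesis implies the hypothesis for every $c>0$, and we let $c\downarrow0$. Part 2 at $c=0$ follows from (2) with $\theta=\mu$. $\square$

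## Appendix E. Proof of Theorem 4

For the lower bound, apply (7) to a vector $\theta$ attaining $m(k/(\kappa\log d))$.

For the upper bound, let $r=4kt$ and let $\theta$ attain $m(r)$. If $\theta=0$, a constant classifier suffices. Otherwise set $w=\Sigma^{-1}\theta$, so that $\|\Sigma^{1/2}w\|_2=m(r)$. First-order optimality of $\theta$ gives $\langle w,\theta'\rangle\ge\langle w,\theta\rangle=m(r)^2$ whenever $\|\mu-\theta'\|_1\le r$. Minimizing over such $\theta'$ yields
$$\langle w,\mu\rangle-r\|w\|_\infty\ge m(r)^2 .$$
Hence the argument of $\bar\Phi$ in (4) is at least $m(r)$. $\square$
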